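# When does unfolding make a dynamic network embedding stable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic network embedding is stable if nodes that behave alike, at the same time or at different times, receive positions with the same distribution. The standard way to obtain stability is to unfold the network, placing its adjacency matrices side by side, and to apply a method that ignores the labels of rows and columns. We determine when this works for undirected networks. Under a dynamic latent position model with bounded expected degrees, every such method is stable if and only if no snapshot has a giant component. Once degrees exceed a multiple of $\log n$, the unfolding can be undone completely. For sparse stochastic block models, a computational guarantee remains, with a sharp threshold given by a weighted count of unlabelled trees. On one side, all low-degree polynomial methods satisfying a moment bound are stable. On the other, a polynomial-time method is unstable. For independent Erdős–Rényi graphs, the threshold lies between two and three snapshots.

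## 1 Introduction

Suppose we observe symmetric adjacency matrices $\mathbf A^{(1)},\dots,\mathbf A^{(T)}$ on $n$ nodes and want to represent each node at each time by a vector. For these vectors to be comparable, nodes that behave alike at one time should be placed alike (cross-sectional stability), and a node whose behaviour is unchanged should stay in place (longitudinal stability). Gallagher, Jones and Rubin-Delanchy [11] introduced these requirements. They proved that both are met by unfolded adjacency spectral embedding (UASE) [15], which takes the singular value decomposition of
$$\mathbf A=(\mathbf A^{(1)}|\cdots|\mathbf A^{(T)})\in\{0,1\}^{n\times nT},$$
and they asked how other methods, particularly those designed for sparse graphs, could be given the same guarantee.

Davis, Gallagher, Lawson and Rubin-Delanchy [6] proposed a general answer, which we call the *unfolding principle*: any label-invariant method applied to $\mathbf A$ is stable. The reasoning is that exchanging two columns with the same behaviour leaves the distribution of $\mathbf A$ unchanged. This is true when all entries are independent. In an undirected network, however, each edge is recorded twice, and row $i$ of $\mathbf A$ contains the whole history of node $i$. A method that can work out which row belongs with a given column can use that history to position it.

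Our contribution is to establish when this is possible, and hence when the principle holds. There are two thresholds.

The first is statistical. At bounded degree, the principle holds for all methods if and only if no snapshot has a giant component. Above a multiple of logarithmic degree it fails completely: even omnibus embedding [17], which is unstable, coincides with a label-invariant function of $\mathbf A$.

The second is computational. In a sparse block model, it is determined by the radius of convergence of a power series counting trees, weighted by how each behaviour is spread over time. If this radius exceeds one at every time, then label-invariant polynomials of polylogarithmic degree are stable. If it is below one at some time, that snapshot can be reassembled from the shuffled columns in polynomial time.

Section 2 illustrates both thresholds in a two-community example. Section 3 states the results, Section 4 compares them with earlier work, and Section 5 concludes. All proofs are in the Appendix.

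## 2 Motivating example

Take two equally likely communities, with link probabilities $(\lambda/n)\mathbf B^{(t)}$, where
$$\mathbf B^{(1)}=\begin{pmatrix}0.3&0.3\\0.3&0.3\end{pmatrix},\qquad \mathbf B^{(2)}=\begin{pmatrix}0.5&0.1\\0.1&0.1\end{pmatrix}.$$
All nodes behave alike at time 1, so a stable method must not separate the communities at that time.

Consider the following method. Find all ways of arranging $n$ columns of $\mathbf A$ into a symmetric matrix. If a column appears in position $i$, embed it as the sum of row $i$ divided by $\lambda$. Nothing here depends on how rows or columns were labelled. Yet when $\lambda\ge C\log n$, the only symmetric arrangements are the two true snapshots. At time 1 the method therefore places one community near $0.6$ and the other near $0.4$.

A more careful method violates cross-sectional stability for every fixed $\lambda>10/3$. For $\lambda\le10/3$, no label-invariant method does.

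Now suppose each of the two link matrices is used on $m$ occasions, and that $\lambda=\log^2 n$. An unstable label-invariant method exists for every $m$. For $m\le5$ there is one that runs in polynomial time, whereas for $m\ge6$ every low-degree polynomial method is stable, subject to the moment bound of Theorem 5.

## 3 Theoretical background and results

Fix $T\ge2$. The trajectories $\mathbf Z_i=(\mathbf Z_i^{(1)},\dots,\mathbf Z_i^{(T)})$ are independent draws from a distribution $\mathcal F$ on $\mathcal Z^T$, where $\mathcal Z$ is a compact subset of Euclidean space. Given the trajectories,
$$\mathbf A^{(t)}_{ij}=\mathbf A^{(t)}_{ji}\overset{ind}{\sim}\mathrm{Bernoulli}\bigl(\rho f(\mathbf Z_i^{(t)},\mathbf Z_j^{(t)})\bigr),\qquad i<j,$$
and the diagonals are zero. The function $f:\mathcal Z^2\to(0,1)$ is symmetric and continuous, with no restriction on its rank. We write $\lambda=n\rho$ and assume $1/n\le\rho\le1$. The *directed model* is the version in which all entries of $\mathbf A$, including the diagonal ones, are drawn independently with these probabilities.

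The column $a=(i,t)$ of $\mathbf A$ has *owner* $o(a)=i$. Its *behaviour* is the function $\zeta\mapsto f(\mathbf Z_i^{(t)},\zeta_t)$, up to $\mathcal F$-null sets. Equality of behaviours is the notion of exchangeability used in [11].

**Definition 1.** A *method* assigns a possibly random vector $\hat{\mathbf Y}_a\in\mathbb R^d$ to each column $a$ of a binary $n\times nT$ matrix. It is *label-invariant* if, in distribution, permuting the rows leaves the output unchanged and permuting the columns permutes the output.

**Definition 2.** Fix a finite set $I$ of nodes and condition on their trajectories, taken in the support of $\mathcal F$. Let $(a_1,\dots,a_k)$ and $(b_1,\dots,b_k)$ each consist of distinct columns with owners in $I$, where $a_l$ and $b_l$ have the same behaviour. A method is *stable* if, for every such choice, the Prokhorov distance between the laws of $(\hat{\mathbf Y}_{a_l})_{l\le k}$ and $(\hat{\mathbf Y}_{b_l})_{l\le k}$ tends to zero.

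The case $k=1$ contains the distributional part of cross-sectional and longitudinal stability in [11]. The case $k=2$ contains an asymptotic version of the definitions in [6]. Under the directed model every label-invariant method is stable, with exact equality of laws.

Let $K_t$ be the operator on $L^2(\mathcal F)$ with kernel $f(z_t,\zeta_t)$. For fixed $\lambda$, snapshot $t$ has a component of linear size with high probability if and only if $\lambda\|K_t\|>1$. Otherwise the associated Poisson branching process is almost surely finite [2, Theorems 3.1 and 6.1].

**Theorem 3.** Let $\lambda$ be fixed.

1. If $\lambda\|K_t\|\le1$ for all $t$, then every label-invariant method is stable. The convergence holds in total variation, uniformly over methods.
2. If $\lambda\|K_t\|>1$ for some $t$, then there is an unstable label-invariant method that uses no knowledge of the model. If two trajectories in the support have the same behaviour at time $t$ but different limiting expected total degrees, this method violates cross-sectional stability with $k=1$.

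The first case does not force the data as a whole to be fragmented. For $T$ Erdős–Rényi snapshots of mean degree $\bar d\le1$, the bipartite graph of $\mathbf A$ has two-step branching number $T\bar d^{\,2}$, which can be arbitrarily large. The theorem covers regularised Laplacian, non-backtracking and neural embeddings of that graph alike.

At the degrees considered in [11], unfolding conceals only the order of the snapshots.

**Theorem 4.** There is a constant $C$ such that, if $\lambda\ge C\log n$, then with high probability the only sequences of $n$ distinct columns of $\mathbf A$ that form a symmetric matrix are the $T$ snapshots. Consequently, every dynamic embedding procedure that is equivariant under relabelling nodes and times agrees, with high probability, with a label-invariant method.

We next restrict the complexity of the method. For the rest of this section $\mathcal F$ has finite support, so that the network is a dynamic stochastic block model. We call the support points *types*, merging those that have the same behaviour at all times. Let $w_{c,t}$ be the limiting proportion of the columns with behaviour $c$ that belong to time $t$. Define
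$$\Omega_t(x)=\sum_{\tau}\ \prod_{v\in\tau}x\,w_{c(v),t},$$
where $\tau$ ranges over isomorphism classes of finite rooted trees whose vertices $v$ are coloured by behaviours $c(v)$. Let $r_t$ be the radius of convergence of $\Omega_t$.

Trees enter because a tree in snapshot $t$ appears twice in the bipartite graph of $\mathbf A$, once with each side of its bipartition as rows. Centred tree counts at a row and at one of its columns are therefore correlated, and $\Omega_t(1)$ is the sum of the limiting squared correlations.

**Theorem 5.** Suppose that $\log\lambda=o(\sqrt{\log n})$ and that either

1. $D=o(\log n)$, or
2. $\min_t r_t>1$ and $\log D=o(\sqrt{\log n})$.

Consider a label-invariant method whose output coordinates are possibly random polynomials of degree at most $D$ in the entries of $\mathbf A$, with sixth moments at most $\sqrt n$ under the directed model. Then the method is stable.

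For example, the first case covers fixed message-passing networks with polynomial activations, sum aggregation and global mean pooling. The moment condition allows their outputs to be magnified by a small power of $n$, so the conclusion applies to fluctuations as well as to limiting positions.

**Theorem 6.** Suppose that $\lambda/\log n\to\infty$, $\log\lambda=o(\sqrt{\log n})$ and $r_t<1$ for some $t$. Given the model parameters and the columns of $\mathbf A$ in any order, Algorithm 1 runs in polynomial time and, with high probability, returns a list of true snapshots that includes snapshot $t$.

Consequently, some polynomial-time label-invariant method is unstable. Under the additional condition in Theorem 3(2), it violates cross-sectional stability.

> **Algorithm 1** (Reassembling a snapshot; details in the Appendix)
>
> 1. Cluster the rows by type and the columns by behaviour.
> 2. For each row and column, compare their neighbourhoods in the bipartite graph of $\mathbf A$ by a test built from centred tree counts. If the test accepts, declare the row to be the column's owner.
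> 3. Join columns that contain each other's declared owners, omitting ambiguous pairs.
> 4. Return the connected components that form symmetric matrices.

The criterion can usually be checked by hand. Write $W_t=\sum_c w_{c,t}$, and let $\alpha=0.3383\ldots$ be Otter's constant, the radius of convergence of the series counting unlabelled rooted trees [19].

**Corollary 7.** We have $\alpha/W_t\le r_t\le1/(eW_t)$. In particular, $\min_t r_t>1$ if every $W_t\le1/3$, and $\min_t r_t<1$ if there are more than $T/e$ distinct behaviours.

For identically distributed Erdős–Rényi snapshots, $W_t=1/T$, so the threshold lies between $T=2$ and $T=3$. In Section 2, $\max_tW_t=2/m$, so it lies between $m=5$ and $m=6$.

## 4 Comparison

Table 1 summarises the results. None of them conflicts with the stability of UASE [11], or with guarantees obtained by analysing a particular unfolded embedding directly [3, 10].

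**Table 1.** Validity of the unfolding principle for undirected networks. The last three rows concern block models, under the conditions of Theorems 5 and 6.

| Regime | Label-invariant methods | All stable? |
|---|---|---|
| Fixed $\lambda$, no giant component | All | Yes |
| Fixed $\lambda$, some giant component | All | No |
| $\lambda\ge C\log n$ | All | No |
| Any $r_t$ | Degree $o(\log n)$ | Yes |
| $\min_t r_t>1$ | Degree $\exp(o(\sqrt{\log n}))$ | Yes |
| $\min_t r_t<1$ | Polynomial time | No |

The closest earlier statement is Theorem 5 in the arXiv version of [6]. It asserts stability, for symmetric snapshots, of every label-invariant static method applied to the bipartite graph of $\mathbf A$. Its proof is valid for the directed model. For undirected networks, Section 2 gives a counterexample: that bipartite graph is connected with high probability, so a static method can recognise the rows as its smaller side. Theorems 3(1) and 5 give conditions under which the conclusion holds asymptotically.

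Reconstructing one graph from its neighbourhoods is a classical problem [1, 14], and the switching in the proof of Theorem 3(1) is of the kind studied in [14]. The union bound in Theorem 4 follows the proof that random graphs are asymmetric [9].

Our other tools come from the alignment of correlated random graphs. There, permuting tree components obstructs recovery [12], and counting edge orbits locates the statistical threshold [7]. Algorithms succeed above Otter's threshold [13, 18, 5], low-degree tests fail below it [8], and community structure can move it [4]. We adapt the Gaussian tree features and the amplification of tests from [13], and the exclusion of dense subgraphs from [8].

Those theorems do not apply directly here. There is only one observed graph, its correlation with itself is noiseless, and its $T$ partial symmetries share the same rows. The difficulty comes from not knowing which columns belong to the same snapshot. Stability also concerns the law of the output at specified columns, which a bound on detection does not by itself control.

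## 5 Conclusion

For undirected networks of bounded degree, unfolding makes every label-invariant method stable exactly when no snapshot percolates. Beyond that point, stability depends on the method, and in sparse block models a tree series determines how far it extends.

We have not treated the boundary case $\min_t r_t=1$, or the computational question for dense graphs and continuous latent positions. Theorem 5 is a statement about polynomials, and is only evidence for the corresponding statement about all polynomial-time methods.

## Appendix

Throughout, $C$ and $\delta$ are positive constants that may change from line to line. An *entry* is a position $(j,(i,t))$ of $\mathbf A$, and its *mirror* is $(i,(j,t))$.

### Proof of Theorem 3

**Conditioning on a trajectory.** Let $\Lambda_j$ be the likelihood ratio of the edges at node $j$ under a fixed trajectory $z$, relative to $\mathbf Z_j$. Since $f$ is bounded above and below,
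$$C^{-1-\deg j}\le\Lambda_j\le C^{1+\deg j}.$$
Conditioning on finitely many trajectories therefore gives a law for the network that is mutually contiguous with the original one.

Let $g_j$ be a bounded function of a fixed-radius neighbourhood of $j$, including the trajectories of its other nodes. Let $h\in[0,1]$ be a function of the network and trajectories. Suppose that $h$ is invariant under permutations of $j$ and the unconditioned nodes, and that with high probability it does not depend on $\mathbf Z_j$. Then
$$\mathbb E[hg_j\mid \mathbf Z_j=z]=\mathbb E[h]\,\mathbb E[g_j\mid\mathbf Z_j=z]+o(1).\tag{1}$$
Indeed, the left side is $\mathbb E[h\Lambda_jg_j]+o(1)$. By symmetry we may replace $\Lambda_jg_j$ by its average over those nodes. This average has vanishing variance, because the neighbourhoods of two nodes are asymptotically independent and $\Lambda_j$ has bounded moments.

**Part 1.** By (1) with $g_j=1$, we may enlarge $I$. Comparing both tuples with a third, we may thus assume that $\mathbf a=(a_l)$ and $\mathbf b=(b_l)$ have no owner in common.

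Partition $\mathcal Z^T$ into finitely many cells, so that moving $z$ and $z'$ within their cells changes each $f(z_t,z'_t)$ by a factor of at most $1+\eta$. The *shape* $\mathsf S(a)$ of $a=(i,s)$ is defined as follows. Delete $i$. For each time-$s$ neighbour $y$ of $i$, record the components of $y$ in the $T$ snapshots, rooted at $y$, with nodes labelled by their cells. The shape is the multiset of these records, up to isomorphism.

In the limit, the neighbours form a Poisson process of intensity $\lambda f(\mathbf Z_i^{(s)},\zeta_s)\mathcal F(d\zeta)$, and each carries $T$ independent branching processes. These are finite by hypothesis. The limiting law depends only on the behaviour of $a$, and distinct columns have independent limits. Hence $\mathsf S(\mathbf a)$ and $\mathsf S(\mathbf b)$ have the same limiting law $\pi$ on tuples of finite shapes.

Fix $\sigma$ with $\pi(\sigma)>0$ and at most $m$ edges, counting the edges to owners. A *placement* assigns distinct nodes outside $I$ to the vertices of two copies of $\sigma$, one attached to $\mathbf a$ and the other to $\mathbf b$. It is *realised* if:

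- the assigned nodes lie in the prescribed cells;
- the prescribed edges are present;
- there are no other edges in the columns $a_l$, $b_l$, or $(y,t)$ for $y$ in a time-$t$ tree.

The number of realised placements is at most a constant, depending on $\sigma$, times the indicator of $\{\mathsf S(\mathbf a)=\mathsf S(\mathbf b)=\sigma\}$. Equality holds with high probability.

Given a placement, exchange the nodes assigned to corresponding vertices of the two copies at *even* depth, the roots having depth zero. Replace the old prescribed edges by the new ones. This is an involution on pairs consisting of a network and a realised placement. It changes the conditional probability of the network by a factor of at most $(1+\eta)^{2m}+o(1)$.

Its effect on $\mathbf A$ is just a permutation of columns. To see this, let $y,y'$ be corresponding nodes of time-$t$ trees. At even depth, they exchange places while their neighbours stay fixed. At odd depth, they stay fixed while their neighbours are exchanged. In both cases the columns $(y,t)$ and $(y',t)$ are swapped. The columns $a_l$ and $b_l$ are also swapped, and nothing else changes.

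For any test function $0\le\phi\le1$, label-invariance now gives
$$\mathbb E[\phi(\hat{\mathbf Y}_{\mathbf a});\mathsf S(\mathbf a)=\mathsf S(\mathbf b)=\sigma]\le(1+\eta)^{2m}\,\mathbb E[\phi(\hat{\mathbf Y}_{\mathbf b});\mathsf S(\mathbf a)=\mathsf S(\mathbf b)=\sigma]+o(1).$$
Apply (1) to the owners of $\mathbf b$ on the left and to those of $\mathbf a$ on the right, and cancel $\pi(\sigma)$:
$$\mathbb E[\phi(\hat{\mathbf Y}_{\mathbf a});\mathsf S(\mathbf a)=\sigma]\le(1+\eta)^{2m}\,\mathbb E[\phi(\hat{\mathbf Y}_{\mathbf b});\mathsf S(\mathbf b)=\sigma]+o(1).$$
The errors are uniform in $\phi$ and in the method. Sum over the finitely many $\sigma$ with at most $m$ edges. The law of the number of edges does not depend on the partition, so letting $n\to\infty$, then $\eta\to0$, then $m\to\infty$ proves part 1.

**Part 2.** Let $G$ be the disjoint union of the snapshots, viewed as a graph on the columns. A *symmetrisation* bijectively assigns presumed owners and times to the columns so that the resulting $T$ matrices are symmetric with zero diagonal. It defines a presumed owner map $o'$ and another graph $G'$ on the columns.

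Let $V$ be the set of columns in the 2-core of $G'$ with $o'\ne o$, and let $E$ be the set of edges of that core meeting $V$. We claim that, with high probability, every symmetrisation satisfies
$$|E|-|V|\le o(n).\tag{2}$$

*Chains.* An edge $\{a,b\}\in E$ uses the nonzero entries $(o'(b),a)$ and $(o'(a),b)$. Each belongs to an edge of $G$, and we say that $\{a,b\}$ *links* these two edges. They are distinct because $a$ or $b$ has the wrong owner. An edge of $G$ has two entries, so it takes part in at most two links. Thus the links form paths and cycles.

Follow a cycle of length $l$, alternately crossing a link and taking a mirror. This produces columns $a_1,\dots,a_l$ with $o'(a_p)=o(a_{p+1})$ cyclically. Every endpoint of every edge of $E$ on the cycle occurs in such a circuit. Dropping the correctly owned columns leaves a circuit within $V$.

Fix an integer $l_0$. Give an edge of $E$ *level* $l$ if it lies on a cycle of length $l\le l_0$, and level $\infty$ otherwise. Give a column of $V$ the least level of its edges. Let $e_l$ and $v_l$ count the edges and columns of level $l\in\{2,\dots,l_0,\infty\}$.

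*Counting owner maps.* For given values $v_l$, the number of possibilities for the columns of level at most $\ell$, together with $o'$ on them, is at most
$$e^{O(n)}\,n^{\sum_{l\le\ell}v_l(1-1/l)}.\tag{3}$$
First record the levels and presumed times, at a cost of $e^{O(n)}$. Then specify $o'$ in increasing order of level. An unspecified column of finite level $l$ lies on a circuit with at most $l$ unspecified columns, all of level $l$. Specify $o'$ freely on all but one of these, say $a$.

A column is determined by its presumed owner and time. So, given the $O(1)$ presumed times along the circuit, we can trace it backwards from $o(a)$ and recover $o'(a)$. No order need be recorded, since each trace can be carried out once its steps are available. This saves at least $v_l/l$ factors of $n$ at level $l$, proving (3).

*Counting links.* Fix one of these possibilities and extend it by $o'=o$. Each potential edge of $G$ can then be linked to only $O(1)$ others. The probability that $G$ contains a system of disjoint paths with $r$ links in total is therefore at most
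$$\sum_{p\ge0}\frac{(Cn)^p}{p!}\Bigl(\frac Cn\Bigr)^r=e^{Cn}\Bigl(\frac Cn\Bigr)^r,$$
where $p$ is the number of paths. Deleting one link from each cycle turns the edges of level at most $\ell$ into such a system. Since $|E|=O(n)$ with high probability, a union bound using (3) shows that
$$S_\ell:=\sum_{l\le\ell}(e_l-v_l)(1-1/l)$$
is at most $o(n)$ for $\ell\le l_0$, and that $S_\infty\le|E|/l_0+o(n)$. The numbers $(1-1/l)^{-1}$ decrease to one, so summation by parts gives $|E|-|V|\le|E|/l_0+o(n)$. As $l_0$ is arbitrary, (2) follows.

*The method.* For a graph $H$, let $x_H(a)$ be the degree of $a$ in the 2-core minus two, or zero outside the core. Then $x(H)=\sum_ax_H(a)$ is twice the difference between the numbers of edges and vertices of the core.

Choose uniformly a symmetrisation maximising $x(G')$, returning zero if there is none. Output $(\deg a,R_a)$, where $R_a$ is the sum of row $o'(a)$ if $x_{G'}(a)>0$, and $R_a=-1$ otherwise. This method is label-invariant.

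Delete $V$ and $E$ from the core of $G'$. A remaining edge joins columns $(i,t)$ and $(j,s)$ with $\mathbf A^{(t)}_{ij}=\mathbf A^{(s)}_{ij}=1$. It belongs to $G$ unless $i$ and $j$ are adjacent at two different times, which happens for $o(n)$ pairs. Delete these edges too, and let $H$ be the 2-core of what remains. By (2) and maximality,
$$x(H)\ge x(G')-o(n)\ge x(G)-o(n).$$
Since $x_H\le\min(x_G,x_{G'})$ pointwise, the three functions agree on all but $o(n)$ columns. All columns of $H$ have the correct owner. By symmetry and contiguity, for any conditioned node $i$, with high probability $R_{(i,t)}$ equals the total degree of $i$ if $x_G(i,t)>0$, and equals $-1$ otherwise.

Suppose $\lambda\|K_t\|>1$. Snapshot $t$ contains a giant component at a slightly smaller density, and the remaining edges add $\delta n$ edges inside that component. Hence $\sum_ix_G(i,t)\ge\delta n$. The sum of squared degrees is $O(n)$, so by Cauchy–Schwarz a positive fraction of nodes have $x_G(i,t)>0$. By contiguity, this event has probability bounded below for each conditioned node.

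Take $i\ne j$ with the same trajectory, $s\ne t$, and a large constant $m$. The event
$$\{0\le R_{(i,t)}\le m,\ \deg(i,s)>m\}$$
has vanishing probability. With $\deg(j,s)$ in place of $\deg(i,s)$, its probability is bounded below. The method is therefore unstable.

Finally, given $R_{(i,t)}\ge0$, the difference $R_{(i,t)}-\deg(i,t)$ is asymptotically Poisson, with mean the expected degree of $i$ over the other times. This proves the last assertion. $\square$

### Proof of Theorem 4

Let $a_1,\dots,a_n$ be distinct columns, and suppose that
$$k=n-\max_t\#\{i:a_i=(i,t)\}\ge1.$$
There are at most $(nT)^{3k}$ such sequences. Symmetry requires $\mathbf A_{j,a_i}=\mathbf A_{i,a_j}$ for every pair $i\ne j$. The two entries are mirrors only if $a_i=(i,t)$ and $a_j=(j,t)$ for a common $t$. At least $(n-1)k/2$ pairs are not of this form, and at most $k/2$ of them compare two diagonal entries. For $n\ge4$, at least $nk/4$ constraints remain.

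Each remaining constraint fails with probability at least $\delta\rho$. Each edge variable occurs in at most two constraints, so at least a third of them can be chosen to be independent, given the trajectories. The probability that some such sequence is symmetric is at most
$$\sum_{k\ge1}(nT)^{3k}e^{-\delta\lambda k/12}=o(1).$$
For the consequence, find the symmetric arrangements, order them at random, and apply the given procedure. Return zero if they do not partition the columns. $\square$

### Proof of Theorem 5

Condition on all the types. We may assume that their proportions converge and, by Markov's inequality, that the conditional sixth moments are at most $n^{3/5}$. Write $\mathbb P$ for the undirected law, $\mathbb Q$ for the directed law, and $\|\cdot\|_p$ for norms under $\mathbb Q$.

For a set $I$ of nodes, let $\Gamma_I$ be the group that permutes rows within types and columns within behaviours, fixing all rows and columns of the nodes in $I$. It preserves $\mathbb Q$.

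**Lemma 8.** Under either hypothesis of Theorem 5, for fixed $I$ there is an event $\mathcal G$ with $\mathbb P(\mathcal G)\to1$ such that every $\Gamma_I$-invariant polynomial $g$ of degree at most $D$ satisfies
$$|\mathbb E_{\mathbb P}[g\mathbf 1_{\mathcal G}]|\le n^{o(1)}\|g\|_2.$$

We first deduce the theorem. By randomly relabelling the input, we may assume that the random polynomial map itself is invariant in law.

Obtain $\tilde{\mathbf A}$ from $\mathbf A$ by redrawing the rows in $I$ independently from $\mathbb Q$. This erases the mirrors of all entries in columns owned by $I$. Under $\mathbb P$, those columns of $\tilde{\mathbf A}$ are therefore independent of each other and of the rest, with laws determined by their behaviours. The two laws in Definition 2 are thus equal when the method is applied to $\tilde{\mathbf A}$.

Let $F$ be an output coordinate at one of those columns, and put $\Delta=F(\mathbf A)-F(\tilde{\mathbf A})$. It remains to show that $\Delta\to0$ in $\mathbb P$-probability. Use the orthonormal basis
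$$\chi_H=\prod_{e\in H}\frac{\mathbf A_e-p_e}{\sqrt{p_e(1-p_e)}}$$
of $L^2(\mathbb Q)$, indexed by sets $H$ of entries, where $p_e=\mathbb E_{\mathbb Q}\mathbf A_e$. The quantity $\|\Delta\|_2^2$ is twice the expected sum of squared coefficients of $F$ on sets meeting the rows in $I$. Row invariance gives $\|\Delta\|_2^2\le C(D/n)\|F\|_2^2$.

The polynomial $g=\mathbb E[\Delta^2\mid\mathbf A]$ is $\Gamma_I$-invariant and has degree at most $2D$. By Jensen and Cauchy–Schwarz,
$$\|g\|_2^2\le\|\Delta\|_4^4\le\|\Delta\|_2\|\Delta\|_6^3\le C(D/n)^{1/2}\|F\|_6^4\le n^{-1/10+o(1)}.$$
Lemma 8, applied with $2D$, and Markov's inequality complete the proof. $\square$

### Proof of Lemma 8

Put $L=\max(D,\lambda,\log n)$ and $\varepsilon=20\log L/\log n$, so that $L^\varepsilon\to1$. Here an *edge* means an off-diagonal entry together with its mirror, whether or not it is present. A *loop* is a diagonal entry. We treat the second hypothesis and describe the change for the first at the end.

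**Step 1: entries without their mirrors.** A nonempty set $K$ of edges is *dense* if it touches at most $(1-\varepsilon)|K|$ nodes outside $I$. An *obstacle* is a minimal dense set with at most $D$ edges. Let $\mathcal G$ be the event that no obstacle is present.

Given a set $J$ of at most $D$ edges, call a set $K$ of further edges *covered* if each of its edges lies in an obstacle contained in $J\cup K$. Add these obstacles to $J$ one at a time. A proper subset of an obstacle is not dense, so each step adds at most $1-\varepsilon$ new nodes outside $I$ per new edge. For $1\le k\le D^2$ there are thus at most $n^{(1-\varepsilon)k}(CL^4)^k$ covered sets of size $k$, and
$$\sum_{K\text{ covered},\ |K|=k}(16\rho)^k\le L^{-14k}.\tag{4}$$
Taking $J=\emptyset$ shows that $\mathbb P(\mathcal G)\to1$.

Call $J$ *admissible* if it is a union of edges and loops, has at most $D$ entries, and contains no obstacle. Write $\ell(J)$ for its number of loops. We claim that
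$$|\mathbb E_{\mathbb P}[\chi_H\mathbf 1_{\mathcal G}]|\le\sum_J(4\rho)^{\ell(J)/2}(4\rho)^{e(S)/2}\,\theta(J,S).\tag{5}$$
Here $J$ ranges over the admissible subsets of $H$ containing all its loops, $S=H\setminus J$, and $e(S)$ counts the edges meeting $S$. The factor $\theta(J,S)$ is the probability that each edge meeting $S$ lies in an obstacle whose edges are present or meet $H$.

To prove (5), condition on the edges not meeting $H$ and sum over the states of the others.

- A loop contributes a factor of modulus at most $(4\rho)^{1/2}$.
- An edge with both entries in $H$ has weight $1-p_e$ if present and $p_e$ if absent.
- An edge with one entry in $H$ has weights $\pm\sqrt{p_e(1-p_e)}$. These cancel unless it lies in an obstacle as above.

Put into $S$ the single entries, and also every absent edge that lies in an obstacle contained in $H$. On $\mathcal G$ each obstacle has an absent edge, so the remainder $J$ is admissible. The weights of the states of its edges sum to at most one, which gives (5).

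If the event defining $\theta$ occurs, the edges meeting $S$ extend by present edges to a covered set $K$ of size at most $D^2$. Each such $K$ contains at most $4^{|K|}$ sets $S$. Using $\theta^2\le\theta$ and (4),
$$\sum_{|S|=m}(4\rho)^{e(S)}\theta(J,S)^2\le L^{-6m}\qquad(m\ge0).$$
Let $\hat g$ denote the coefficients of $g$, and set $h_m(J)^2=\sum_{|S|=m,\,S\cap J=\emptyset}\hat g(J\cup S)^2$ for every set $J$ of entries. Then $h_m$ is invariant, and its Euclidean norm is at most $L^{m/2}\|g\|_2$. By (5) and Cauchy–Schwarz, it suffices to prove
$$\sum_{J\text{ admissible}}(4\rho)^{\ell(J)/2}h(J)\le n^{o(1)}\|h\|\tag{6}$$
for every nonnegative $\Gamma_I$-invariant function $h$ on sets of at most $D$ entries.

**Step 2: loops and nodes used at several times.** Let $R$ be a set of $s\le D$ nodes outside $I$. Let $\mathcal J_R$ consist of the admissible sets in which every node outside $I\cup R$ has no loop and is used at no more than one time. Steps 3 and 4 show that
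$$\sum_{J\in\mathcal J_R}h(J)\le L^{C(s+1)}\|h\|\tag{7}$$
for every nonnegative $\Gamma_{I\cup R}$-invariant $h$.

To deduce (6), classify $J$ by the set $R_2$ of nodes outside $I$ used at several times, and the set $R_1$ of the other nodes outside $I$ with loops. Let their sizes be $s_2$ and $s_1$, and put $R=R_1\cup R_2$.

Restrict $h$ to sets that use every row of $R$, at least one column of each node of $R_1$, and at least two columns of each node of $R_2$. The restriction is $\Gamma_{I\cup R}$-invariant. Averaging over $\Gamma_I$ bounds its squared norm by $(CD/n)^{2s_1+3s_2}\|h\|^2$. By (7), the left side of (6) is at most
$$\sum_{s_1,s_2}n^{s_1+s_2}(4\rho)^{s_1/2}(CD/n)^{s_1+3s_2/2}L^{C(s_1+s_2+1)}\|h\|.$$
Each node of $R$ contributes a factor $n^{-1/2+o(1)}$, which proves (6).

**Step 3: a generating function.** Call the nodes of $I\cup R$, and their rows and columns, *pinned*. Call the others *free*. Split $J\in\mathcal J_R$ into *components* by connecting edges through free nodes. A loop, or an edge between pinned nodes, is a component on its own. Each component belongs to one time.

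For a component $U$ with $e\ge1$ edges and $v$ free nodes, put $x=e-v\ge-1$ and
$$\omega(U)=\begin{cases}1-1/L,&x\le0,\\ L^{-10x+20\varepsilon v},&x\ge1.\end{cases}$$
Give loops weight one. The union of the components with $x\ge1$ is not dense, so over these components $\sum x\le2s+2\varepsilon\sum v$. Hence $\omega(J):=\prod_U\omega(U)\ge L^{-20s}/4$.

For an orbit $O$ of $\Gamma_{I\cup R}$, put $m_O=\sum_{J\in O\cap\mathcal J_R}\omega(J)$. By Cauchy–Schwarz, (7) follows from
$$\sum_O m_O^2/|O|\le L^{C(s+1)}.\tag{8}$$

Split any set of entries into *pieces* by connecting entries that share a free row or a free column. Let $\beta$ index the orbits of pieces, and let $N_\beta$ be their sizes. An orbit $O$ is determined by the multiplicities $k_\beta$ of its pieces. Independent uniform copies of these pieces share no free row or column with probability $1-O(D^2/n)$, so
$$|O|\ge(1-o(1))\prod_\beta N_\beta^{k_\beta}/k_\beta!.$$

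A component that is not a loop, and whose free nodes span a bipartite graph, consists of two pieces that are mirrors of each other. Every other component is a single piece. Summing over all components with at most $D$ entries, define a symmetric matrix $M$ and a vector $b$ by
$$\tfrac12z^\top Mz+b^\top z=\sum_U\omega(U)\prod_{\text{pieces of }U}\frac{z_\beta}{\sqrt{N_\beta}}.$$
Then $m_O/\prod_\beta N_\beta^{k_\beta/2}$ is at most the coefficient of $\prod_\beta z_\beta^{k_\beta}$ in the exponential of this expression.

Under the standard complex Gaussian measure these monomials are orthogonal, with squared norms $\prod_\beta k_\beta!$. If $\|M\|<1$, a Gaussian integral gives
$$\sum_O\frac{m_O^2}{|O|}\le2\,\mathbb E\bigl|e^{z^\top Mz/2+b^\top z}\bigr|^2=2\det(\mathrm{Id}-M^2)^{-1/2}\exp\bigl(b^\top(\mathrm{Id}-M)^{-1}b\bigr).\tag{9}$$

**Step 4: estimating $M$ and $b$.** Let $M_t$ and $b_t$ be the contributions from time $t$. The *shape* of a time-$t$ component $U$ is its isomorphism class, with pinned nodes fixed and free nodes coloured by their behaviour at time $t$. Let $\mathrm{Aut}(U)$ count the corresponding automorphisms.

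Write $n_{c,t}$ for the number of time-$t$ columns with behaviour $c$, and $n_c=\sum_tn_{c,t}$. A shape is realised by at most $\prod_yn_{c(y),t}/\mathrm{Aut}(U)$ components, where $y$ ranges over its free nodes.

Let $\gamma,\gamma'$ be independent uniform elements of $\Gamma_{I\cup R}$. Summing over two-piece components, with pieces $H$ and $H^*$,
$$\|M_t\|_F^2=2\sum_U\omega(U)^2\Pr(\gamma H\text{ and }\gamma'H^*\text{ are mirrors at time }t).$$
When this event occurs, matching each free column with its owner's row induces an automorphism of $U$. Given that automorphism and the row permutations, the images of all $v$ free columns are prescribed. The probability is therefore at most $(1+o(1))\mathrm{Aut}(U)/\prod_yn_{c(y)}$.

Similarly, apart from the $O(s+1)$ loops,
$$\|b_t\|^2=\sum_U\omega(U)^2\Pr(\gamma U\text{ is closed under mirrors at time }t),$$
summed over one-piece components. View the piece as a bipartite graph. The event induces a colour-preserving involutive automorphism of it that exchanges rows with columns, and each such involution has probability at most $(1+o(1))/\prod_yn_{c(y)}$.

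There are at most $4eD^{4x}\mathrm{Aut}(U)$ such involutions. To see this, repeatedly delete free leaves of $U$ to obtain its core. The double cover of the free part of the core is connected. An automorphism of it is determined by the image of one directed edge and, at each vertex, an ordering of the remaining edges. Since $\sum(\deg-2)\le2x$ over the free nodes of the core, there are at most $4eD^{4x}$ choices. An involution is then determined by its action on the trees hanging from core columns, for which there are at most $\mathrm{Aut}(U)$ choices.

It follows that each shape contributes at most $C\omega(U)^2\prod_y(n_{c(y),t}/n_{c(y)})$ to $\|M_t\|_F^2+\|b_t\|^2$, with the extra factor $4eD^{4x}$ in the one-piece case.

A shape with $v\ge1$ is a coloured tree with $x+1$ further edges, each of which can be chosen in at most $v(v+s+|I|)$ ways. There are at most $(s+|I|)^2$ shapes with $v=0$. Since $r_t>1$,
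$$\sum_\tau|\tau|^3\prod_{y\in\tau}(1+o(1))\,w_{c(y),t}=O(1).$$
Thus the shapes with $x\le0$ contribute $O(s+1)$, and those with $x\ge1$ contribute at most $C\sum_{x\ge1}(CL^9)^xL^{-20x}=o(1)$. In particular,
$$\|M\|_F^2+\|b\|^2\le C(s+1).\tag{10}$$

Mirror pieces have the same number $e$ of entries and the same total number $v$ of free rows and columns. So $M$ is block diagonal in $(e,v)$, and the blocks with $e>v$ have norm $o(1)$ by the preceding estimate.

On the other blocks, consider the similar matrix with entries $M_{\beta\beta'}\sqrt{N_{\beta'}/N_\beta}$. A piece determines its mirror, so this matrix has row sums at most $1-1/L$. Hence $\|M\|\le1-1/L$.

If also $v\ge3$, one of two mirror pieces has at least two free columns. The proportion of its orbit lying at a single time is at most $\max w_{c,t}+o(1)$, which is below $1/2$ by Corollary 7. The square of the similar matrix then has row sums at most $1/2$, and the block has norm at most $2^{-1/2}$.

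The vector $b$ is supported on loops, which have $e>v$, and on pieces with $v\ge6$. Therefore $b^\top(\mathrm{Id}-M)^{-1}b\le C\|b\|^2$. Also $-\log\det(\mathrm{Id}-M^2)\le C\|M\|_F^2\log L$. Together with (9) and (10), these bounds prove (8).

Under the first hypothesis, multiply each weight $\omega(U)$ by $\delta^{e}$, where $\delta\le1/2$ and $\delta^2<\min_tr_t$. All the tree series then converge, and every block has norm at most $1/2$. The cost in (7) is a factor $\delta^{-D}=n^{o(1)}$, so (6) still holds. $\square$

### Proof of Theorem 6

Condition on the types, of which there are $q$.

**Step 1: clustering.** Let $\mathbf P$ be the mean of $\mathbf A$ under the directed model. For $\lambda\ge\log n$, each snapshot differs from its mean by $O(\sqrt\lambda)$ in spectral norm with high probability [16, Theorem 5.2]. The best rank-$q$ approximation $\hat{\mathbf P}$ to $\mathbf A$ therefore satisfies $\|\hat{\mathbf P}-\mathbf P\|_F^2\le C\lambda$.

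Distinct rows, and distinct columns, of $\mathbf P$ are at squared distance at least $\delta\lambda^2/n$. Try every choice of a representative row of $\hat{\mathbf P}$ for each type and a representative column for each behaviour, classifying by the nearest representative. One of these polynomially many choices makes $O(n/\lambda)$ errors.

Now alternately reclassify columns and rows. For each, count its ones in each current class, and choose the label with the nearest expected counts. By Chernoff's inequality, all counts over the true classes are within $o(\lambda)$ of their means. So if $B$ is the set of misclassified rows and $B'$ the resulting set of misclassified columns, then
$$\delta\lambda|B'|\le\mathbf 1_B^\top\mathbf A\mathbf 1_{B'}\le\rho|B||B'|+C\sqrt{\lambda|B||B'|}.$$
When $|B|=o(n)$, this gives $|B'|\le C|B|/\lambda$. The same holds with rows and columns exchanged, so no errors remain after $\lceil\log n\rceil$ rounds.

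We run the remaining steps for every choice of representatives, and analyse them using the true labels.

**Step 2: a test on trees.** Consider the Poisson branching process in which a node has independent Poisson numbers of children of each type at each time, with the means prescribed by the model. Its *row view* has as children the column views of all its children, each at the time of the connecting edge. Its *column view at time $s$* has as children the row views of its time-$s$ children. Rows are labelled by type and columns by behaviour, and times are not recorded.

The law of a column view depends only on its behaviour. A *matched pair* $(X,Y)$ consists of the row view and the time-$t$ column view of one tree. All our tests reject unless the root type of $X$ has, at time $t$, the root behaviour of $Y$.

Let $\tau$ be a rooted tree coloured by behaviours occurring at time $t$. Suppose its root has colour $c$, and its subtrees $\sigma$ have multiplicities $k_\sigma$. Define recursively
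$$\phi_\tau(X)=\prod_\sigma\mathrm H_{k_\sigma}(\xi_\sigma(X)),\qquad\psi_\tau(Y)=\prod_\sigma\mathrm H_{k_\sigma}(\eta_\sigma(Y)),$$
where the $\mathrm H_k$ are the orthonormal Hermite polynomials. Set $\phi_\tau=0$ unless the root type of $X$ has behaviour $c$ at time $t$, and $\psi_\tau=0$ unless the root of $Y$ has behaviour $c$. Let $\xi_\tau(X)$ be the sum of $\psi_\tau$ over the children of $X$, and $\eta_\tau(Y)$ the sum of $\phi_\tau$ over the children of $Y$, both standardised given the root label.

For a matched pair, the variables $(\xi_\tau,\eta_\tau)$ converge in all joint moments to independent pairs of standard Gaussians, with correlations
$$\varrho_\tau=\prod_{v\in\tau}\sqrt{w_{c(v),t}}.$$
We prove this by induction on height. By the induction hypothesis and Hermite orthogonality, the $\phi_\tau$ with root colour $c$ are asymptotically orthonormal, as are the $\psi_\tau$. Their cross-covariance matrix is asymptotically diagonal: on a matched pair of colour $c$,
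$$\mathbb E[\phi_\tau\psi_{\tau'}]\to\mathbf 1_{\tau=\tau'}\prod_\sigma\varrho_\sigma^{k_\sigma}.$$
The matched children account for all the children of $Y$ of colour $c$, and for a proportion $w_{c,t}+o(1)$ of the intensity of those of $X$. This gives the stated covariances. Cumulants of order $k\ge3$ of the standardised Poisson sums are $O(\lambda^{1-k/2})$, completing the induction.

Since $r_t<1$, we can choose finitely many trees with $\Sigma=\sum\varrho_\tau^2$ as large as we wish. Accept if $\sum\varrho_\tau\xi_\tau\eta_\tau>\Sigma/2$. By Chebyshev's inequality, for large $n$ this test distinguishes matched from independent pairs with both errors at most $9/\Sigma$.

**Step 3: amplification.** Suppose that, for all root labels, a test $g\in\{0,1\}$ accepts matched pairs with probability at least $1/2$ and independent pairs with probability at most $\kappa$. Let $\mu\lambda$ be a lower bound on the expected number of time-$t$ children, where $\mu>0$ is constant.

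Give the children of $X$ sign $+$. Add, with sign $-$, the children of an independently simulated tree having the same root label. Do the same for $Y$. Any simulations used by $g$ are attached independently to each child and regarded as part of it. Let
$$S=\sum_{X'\text{ child of }Y}\ \sum_{Y'\text{ child of }X}\mathrm{sign}(X')\,\mathrm{sign}(Y')\,g(X',Y'),$$
and accept if $S\ge\mu\lambda/4$.

For an independent pair, the signs are independent and uniform given the unsigned children. Let $N$ count the accepted pairs of children. The fourth-moment inequality for bilinear forms in independent signs, followed by Poisson factorial moments, gives
$$\mathbb ES^4\le C\,\mathbb EN^2\le C(\lambda^4\kappa^2+\lambda^3\kappa).$$
The new false acceptance probability is thus at most $C(\kappa^2+\kappa/\lambda)$.

For a matched pair, the matched children contribute a Poisson variable with mean between $\mu\lambda/2$ and $C\lambda$. The rest of $S$ is a sum over distinct points of a Poisson process. Its kernel integrates to zero in each argument, because the two signs have equal intensities. It therefore has mean zero and variance at most $C\lambda^2\kappa$. The new rejection probability is at most $C(\kappa+1/\lambda)$.

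Start from Step 2 with $\kappa$ a sufficiently small constant. After $O(\log\log\lambda)$ rounds we obtain a test with power at least $1/2$ and $\kappa\le C/\lambda^2$. It has depth $O(\log\log\lambda)$, and with overwhelming probability takes time $\lambda^{O(\log\log\lambda)}=n^{o(1)}$.

Finally, let $\nu(X,Y)$ be the size of a largest matching between the children of $X$ and $Y$ that uses only accepted pairs. For a matched pair, $\nu\ge\mu\lambda/3$ except with probability $e^{-\delta\lambda}$. For an independent pair,
$$\Pr(\nu\ge k)\le(C\lambda^2\kappa)^k/k!,$$
so $\nu\le\mu\lambda/5$ except with probability $e^{-\delta\lambda}$.

**Step 4: returning to the network.** For a row $i$ and a column $a$, compute $\nu$ on their trees of non-backtracking walks in the bipartite graph of $\mathbf A$. Declare $i$ the owner of $a$ if $\nu\ge\mu\lambda/4$.

To analyse this, explore the union of the snapshots breadth first from $i$ and $o(a)$. Couple each potential edge with a Poisson variable of the same mean, using fresh Poisson variables for loops and for pairs already examined. These variables generate the ideal branching processes.

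Call a pair of nodes *faulty* if its coupled variables disagree, if it has a new real or ideal edge to a node already discovered, or if it has more than one such edge. Ideal children arising from faults receive independent subtrees. Except with probability $n^{-\omega(1)}$, only $n^{o(1)}$ nodes are explored, and the conditional fault probabilities then sum to $n^{-1+o(1)}$. With probability $1-O(n^{-3})$ there are at most three faults, each involving $O(1)$ edges.

A branch from a root that meets no fault agrees with its ideal counterpart. So $\nu$ differs by $O(1)$ from its ideal value. The ideal pair is matched if $a=(i,t)$, and independent if $o(a)\ne i$. A union bound shows that, with high probability, every declared owner is correct and every time-$t$ column has a declared owner.

Join columns $a,b$ with declared owners $i\ne j$ if $\mathbf A_{j,a}=\mathbf A_{i,b}=1$ and no other pair of columns with these declared owners has this property. A time-$t$ column cannot be joined to a column from another time, since $(i,t),(j,t)$ would be a second such pair. Every edge present at time $t$ alone produces a join, and these edges connect all nodes with high probability.

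Thus snapshot $t$ is a connected component. We return every component that forms a symmetric $n\times n$ matrix when ordered by declared owner. By Theorem 4, no choice of representatives can produce a false snapshot. Each run is stopped after a fixed polynomial time.

**Step 5: instability.** Randomly permute the rows and columns first, which makes the procedure label-invariant. For each column, output its degree and, if it lies in a returned snapshot, its owner's row sum. Centre each quantity at the nearest of its finitely many possible expectations, and divide by $\sqrt\lambda$.

Let $i\ne j$ have the same type, and let $s\ne t$. By the central limit theorem, the second output at $(i,t)$ has a positive limiting correlation with the first output at $(i,s)$. It is asymptotically independent of the first output at $(j,s)$. The method is therefore unstable. Appending the owner's row sum divided by $\lambda$ gives the last assertion. $\square$

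### Proof of Corollary 7

The colourings of an uncoloured tree with $k$ vertices have total weight at most $(xW_t)^k$, so $r_t\ge\alpha/W_t$.

Write $y_\tau$ for the term of $\tau$ in $\Omega_t(x)$. If the series converges at $x>0$, decomposing at the root gives
$$\Omega_t(x)=xW_t\prod_\tau(1-y_\tau)^{-1}\ge xW_t\,e^{\Omega_t(x)}\ge e\,xW_t\,\Omega_t(x).$$
Hence $r_t\le1/(eW_t)$. The remaining assertions follow because $\alpha>1/3$ and $\sum_tW_t$ is the number of distinct behaviours. $\square$
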